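\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RX}{\R[x]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\title{Symmetry, Term Sparsity and Beyond:\\ A Classification of the Reductions of the Moment Hierarchy}
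\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry reduction and stabilized term sparsity shrink the moment hierarchy in the same way: they keep the pseudomoments of a graded space of polynomials and set those of a complement to zero. We determine all graded spaces containing a ball constraint for which this yields valid lower bounds without forcing the moment matrices to be singular. They are exactly the saturated algebras that are closed under inner products of gradients, or equivalently, those with equidistant level sets. Consequently, every problem has a unique smallest such space. A reduction that keeps as many algebraically independent polynomials as there are variables is always the symmetry reduction of a finite group. This identifies the limit of term sparsity in any symmetry-adapted basis: it enlarges the given group by an elementary abelian $2$-group. In lower dimension there are reductions that come from no group, and they can improve the bound. We give a problem in $24$ variables that such a reduction solves exactly with $21$ pseudomoments, while the dense hierarchy is inexact at every order.
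\end{abstract}

\tableofcontents

\section{Introduction}

Before a moment relaxation is handed to a solver, one removes the pseudomoments that the structure of the problem makes unnecessary. The usual tools are a symmetry group, term sparsity, or both. This article asks what other tools could exist and how much can be removed at best. We classify the reductions of the hierarchy (Theorem~\ref{thm_main}), find the smallest one for given data (Corollary~\ref{cor_smallest}), and locate the known methods in the classification (Theorems~\ref{thm_finite} and~\ref{thm_tssos}).

\textbf{Background.}
Lasserre's hierarchy \cite{Las01} bounds the minimum of a polynomial on a semialgebraic set by semidefinite programs. In $n$ variables, the program of order $r$ has $\Theta(r^n)$ unknowns. If the data are invariant under a group, only the pseudomoments of invariants are needed \cite{GP04,RTAL13}. Sign symmetries \cite{Lof09} are a special case. Term sparsity \cite{WML21} uses no group. It grows a set of relevant monomials by a combinatorial iteration, whose limit is related to the sign symmetries in \cite{WML21}.

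Klep, Magron, Metzlaff and Wang \cite{KMMW25} run this iteration in a symmetry-adapted basis of a finite group. Brosch and Schmucker \cite{BS26} combine the two structures in the opposite order. The iteration of \cite{KMMW25} recovers the dense bound, but its limit is not described there. It depends on a basis, and its definition mentions no symmetry other than the given group. One is led to ask whether it finds a new kind of structure, and whether another procedure could find more. For a single semidefinite program, Permenter and Parrilo \cite{PP20} describe reductions by orthogonal projections in terms of Jordan algebras. Those reductions preserve the optimal value. Ours concern the whole hierarchy, need not be orthogonal, and may raise the value.

\textbf{Contributions.}
A reduction is a graded decomposition $\RX=A\oplus N$ with $1,\|x\|^2\in A$. The pseudomoments of $N$ are set to zero. We call the reduction sound if this gives lower bounds for all problems with data in $A$, and $N$ contains no nonzero square. We prove the following.
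\begin{enumerate}
\item A space $A$ belongs to a sound reduction if and only if it is closed under $(a,b)\mapsto\ip{\nabla a}{\nabla b}$ and contains every polynomial that is constant on its generic level sets. The level sets are then equidistant, like the orbits of an orthogonal group.
\item For given data there is a unique smallest such $A$. It needs $\Theta(r^m)$ pseudomoments, where $m\le n$ is found by Jacobian rank computations. No group has to be known.
\item If $A$ contains $n$ algebraically independent polynomials, then the projection onto $A$ is the Reynolds operator of a finite group. In particular, the limit of the iteration of \cite{KMMW25} for a group $\cG$ is the invariant ring of a finite group $\cH$ with $\cH/\cG\cong(\mathbb{Z}/2)^e$. For transitive permutation groups and the basis of orbit sums, $e\le1$.
\item A sound reduction can be exact at the lowest order on a problem where the dense hierarchy, and hence every symmetry or sparsity reduction, is never exact.
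\end{enumerate}

The closest earlier results come from Riemannian geometry. Lytchak and Radeschi \cite{LR18} proved that averaging over a singular Riemannian foliation of a sphere with closed leaves preserves polynomials. Mendes and Radeschi \cite{MR20,MR22} showed that the algebras which contain $\|x\|^2$ and are closed under the Laplacian correspond to manifold submetries of spheres. They also showed that such algebras have Reynolds operators, and that in full dimension they are the invariant rings of finite groups. These works give the sufficiency in item~1 for algebras closed under the Laplacian.

Two things are new in item~1. First, we derive the geometry from positivity and the grading alone. Second, a sound reduction need not be closed under the Laplacian (Section~\ref{sec_fold}). The averaging operator therefore has to be constructed differently, and we use an argument modelled on the Kempf--Ness theorem \cite{KN79}.

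\textbf{Structure of the article.}
Section~\ref{sec_prelim} defines sound reductions and represents them by measures. Section~\ref{sec_class} proves the classification. Section~\ref{sec_finite} treats finite groups and term sparsity, and Section~\ref{sec_examples} gives reductions without a group. Section~\ref{sec_conclusion} discusses the scope of the results and open questions.

\section{Background on Reductions of the Moment Hierarchy}\label{sec_prelim}

Let $\RX=\R[x_1,\dots,x_n]$, and let $\RX_r$ be the polynomials of degree at most $r$. A subspace is \textbf{graded} if it is spanned by homogeneous polynomials. On $\C^n$ we use the bilinear form $\ip{Z}{W}=\sum_jZ_jW_j$ and the Hermitian norm $\|Z\|$. We put $\rho=\frac12(x_1^2+\dots+x_n^2)$, so that $\nabla\rho=x$.

\subsection{Moment Relaxations and Sound Reductions}

For $f,g_1,\dots,g_\ell\in\RX$, consider
\begin{equation}\label{pop}\tag{POP}
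f^*=\min\{f(X)\mid X\in K\},\qquad K=\{X\in\R^n\mid g_1(X)\ge0,\dots,g_\ell(X)\ge0\},
\end{equation}
where $K$ is nonempty and compact. Put $g_0=1$ and $d_k=\lceil\deg(g_k)/2\rceil$. An \textbf{order} is an integer $r$ such that all data have degree at most $2r$. A linear form $L$ on $\RX_{2r}$ is \textbf{feasible} if $L(1)=1$ and $L(g_kq^2)\ge0$ for all $0\le k\le\ell$ and $q\in\RX_{r-d_k}$. The dense bound $f^r_{\mathrm{mom}}$ is the infimum of $L(f)$ over feasible $L$.

\begin{definition}
A \textbf{reduction} is a decomposition $\RX=A\oplus N$ into graded subspaces with $1,\rho\in A$. We say that it \textbf{retains} $A$, and we write $E$ for the projection onto $A$ along $N$. For a problem with data in $A$, the \textbf{reduced bound} is
\[
f^r_N=\inf\{L(f)\mid L\text{ feasible},\ L=0\text{ on }N\cap\RX_{2r}\},
\]
with $\inf\emptyset=+\infty$. The reduction is \textbf{sound} if
\begin{enumerate}
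\item[(S1)] $f^r_N\le f^*$ for every problem \eqref{pop} with data in $A$ and every order $r$;
\item[(S2)] $N$ contains no nonzero square.
\end{enumerate}
\end{definition}

The requirement $1,\rho\in A$ says that a ball constraint may be added. Any positive definite quadratic form serves equally well after a linear change of variables. Condition (S2) excludes a degeneracy: if $0\ne q^2\in N$, then every reduced moment matrix of order at least $\deg q$ is singular.

The reduced program has one unknown for each basis element of $A\cap\RX_{2r}$. For a sound reduction,
\begin{equation}\label{eq_sandwich}
f^r_{\mathrm{mom}}\le f^r_N\le f^*,
\end{equation}
so all convergence guarantees of the dense hierarchy carry over.

\begin{example}\label{ex_group}
Let $\cG\subseteq\mathrm{O}(n)$ be a closed subgroup, and let $\cR^\cG$ be its Reynolds operator, that is, the average over $\cG$. Then $A=\RX^\cG$ and $N=\ker\cR^\cG$ form a sound reduction. Here $f^r_N=f^r_{\mathrm{mom}}$, because $L\circ\cR^\cG$ is feasible whenever $L$ is.
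\end{example}

\subsection{Level Sets and Representing Measures}

We use two classical theorems.

\begin{theorem}[Putinar \cite{Put93}]\label{thm_putinar}
Suppose that one of the $g_k$ equals $R-\rho$ with $R\in\R$. Let $L$ be a linear form on $\RX$ with $L(1)=1$ and $L(g_kq^2)\ge0$ for all $0\le k\le\ell$ and all $q$. Then $L$ is integration against a probability measure on $K$.
\end{theorem}

\begin{theorem}[Paley--Wiener--Schwartz {\cite[Ch.~VII]{Sch66}}]\label{thm_pw}
An entire function on $\C^n$ that has exponential type and is bounded on $\R^n$ is the Fourier transform of a compactly supported distribution.
\end{theorem}

The \textbf{level set} of a subspace $A\ni\rho$ through $X\in\R^n$ is
\[
F_X=\{Y\in\R^n\mid a(Y)=a(X)\text{ for all }a\in A\}.
\]
It is a compact subset of the sphere of radius $\|X\|$.

\begin{lemma}\label{lem_measure}
For a reduction, the following are equivalent.
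\begin{enumerate}
\item[(a)] Condition (S1) holds.
\item[(b)] For every $X\in\R^n$ there is a probability measure $\mu_X$ on $F_X$ with $(Ep)(X)=\int p\,d\mu_X$ for all $p\in\RX$.
\item[(c)] For all $a\in A$ and $p\in\RX$, we have $E(ap)=a\,Ep$, and $E(p^2)\ge0$ on $\R^n$.
\end{enumerate}
In this case $A$ is an algebra, $\mu_X$ depends only on $F_X$, and $X\mapsto\mu_X$ is weakly continuous.
\end{lemma}

\begin{proof}
Assume (a) and fix $X$. By Hilbert's basis theorem, $F_X$ is defined by finitely many constraints $\pm(a-a(X))\ge0$ with $a\in A$. Include those for $a=\rho$, and take $f=0$. By (S1), every order $r$ has a feasible form $L_r$ that vanishes on $N\cap\RX_{2r}$.

The constraint $\rho(X)-\rho\ge0$ gives $L_r(x_j^2q^2)\le\|X\|^2L_r(q^2)$ for $\deg q<r$. By induction and the Cauchy--Schwarz inequality, $|L_r(x^\alpha)|\le\|X\|^{|\alpha|}$ for $|\alpha|\le r$. A subsequence therefore converges pointwise on $\RX$. By Theorem~\ref{thm_putinar}, its limit is given by a probability measure on $F_X$. This measure annihilates $N$ and gives each $a\in A$ the integral $a(X)$, which proves (b).

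The implication from (b) to (c) is immediate. Given (c) and a minimizer $X$, the form $p\mapsto(Ep)(X)$ is feasible, vanishes on $N$, and has value $f^*$. This proves (a).

Finally, (c) shows that $A$ is an algebra. The other two assertions follow from the Weierstrass approximation theorem, since the moments of $\mu_X$ are elements of $A$ evaluated at $X$.
\end{proof}

\section{Classification of Sound Reductions}\label{sec_class}

Write $\Gamma(a,b)=\ip{\nabla a}{\nabla b}$. For invariants of an orthogonal group, these products are the entries of the Procesi--Schwarz matrix \cite{PS85}.

\begin{definition}
Let $A\subseteq\RX$ be a subspace containing $\rho$.
\begin{itemize}
\item $A$ is \textbf{gradient-closed} if $\Gamma(a,b)\in A$ for all $a,b\in A$.
\item The \textbf{saturation} $\sat(A)$ consists of the polynomials that are constant on $F_X$ for all $X$ in some dense subset of $\R^n$. The space $A$ is \textbf{saturated} if $\sat(A)=A$.
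\item The level sets are \textbf{equidistant} if $\dist(\cdot,F_{X'})$ is constant on $F_X$ for all $X,X'$.
\end{itemize}
\end{definition}

A saturated space is an algebra, and $A\subseteq A'$ implies $\sat(A)\subseteq\sat(A')$.

\begin{theorem}[Classification]\label{thm_main}
For a graded subspace $A\subseteq\RX$ containing $1$ and $\rho$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is retained by a sound reduction.
\item[(ii)] $A$ is saturated and gradient-closed.
\item[(iii)] The level sets of $A$ are equidistant, and $A$ contains every polynomial that is constant on each of them.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Positivity and Grading Force Equidistance}

The next lemma turns the grading into a metric inequality. Its middle step is a local support theorem for the Radon transform, proved as in \cite{Str82}.

\begin{lemma}\label{lem_key}
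Suppose that a reduction satisfies (S1), and let $Y\in\supp\mu_X$. Then
\begin{equation}\label{eq_lip}
\dist(Y,F_{X'})\le\|X-X'\|\qquad\text{for all }X'\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $h_k=E(\ip{Y}{x}^k)$ is homogeneous of degree $k$. By Lemma~\ref{lem_measure}, $|h_k|\le\|Y\|^k$ on the real unit sphere. The polarization formula then gives $|h_k(Z)|\le(2\mathrm{e}\|Y\|\|Z\|)^k$ on $\C^n$. Hence $\Phi=\sum_k\ii^kh_k/k!$ is entire of exponential type. For real $V$ we have $\Phi(V)=\int \mathrm{e}^{\ii\ip{Y}{W}}d\mu_V(W)$, so $|\Phi|\le1$ on $\R^n$.

By Theorem~\ref{thm_pw}, $\Phi(V)=\Lambda(\mathrm{e}^{\ii\ip{V}{u}})$ for a compactly supported distribution $\Lambda$ in the variable $u\in\R^n$. By homogeneity of the $h_k$, we have $\Phi(tV)=\int \mathrm{e}^{\ii t\ip{Y}{W}}d\mu_V(W)$ for all $t\in\R$. Uniqueness of the Fourier transform on $\R$ yields
\begin{equation}\label{eq_radon}
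\Lambda\big(\varphi(\ip{V}{u})\big)=\int\varphi(\ip{Y}{W})\,d\mu_V(W)\qquad(V\in\R^n,\ \varphi\in C^\infty(\R)).
\end{equation}

Put $\omega(V)=\max\{\ip{Y}{W}\mid W\in F_V\}$. We claim that
\begin{equation}\label{eq_support}
\ip{U}{X'}\le\omega(X')\qquad\text{for all }U\in\supp\Lambda,\ X'\in\R^n.
\end{equation}
Let $c>\omega(X')$, and let $\mathcal{C}$ be the space of smooth functions that vanish on $(-\infty,c]$. The function $\omega$ is upper semicontinuous, because $V\mapsto F_V$ is locally bounded and has a closed graph. So for $\varphi\in\mathcal{C}$, both sides of \eqref{eq_radon} vanish for all $V$ near $X'$. Differentiating in $V$ gives
\[
\Lambda\big(u^\alpha\varphi^{(|\alpha|)}(\ip{X'}{u})\big)=0\qquad\text{for all }\alpha.
\]
Differentiation maps $\mathcal{C}$ onto itself. Thus, for every $\varphi\in\mathcal{C}$, the compactly supported distribution $\varphi(\ip{X'}{u})\Lambda$ annihilates all polynomials, and so it is zero. Therefore $\ip{X'}{U}\le c$ on $\supp\Lambda$, which proves \eqref{eq_support}.

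Since $\omega(X')\le\|Y\|\|X'\|$, the claim shows that $\supp\Lambda$ lies in the ball of radius $\|Y\|=\|X\|$. Now take $V=X$ in \eqref{eq_radon}. As $Y\in\supp\mu_X$, the measure on $\R$ defined by the right side has $\|Y\|^2$ in its support. Hence some $U\in\supp\Lambda$ satisfies $\ip{X}{U}=\|X\|^2$. This forces $U=X$.

By \eqref{eq_support}, there is $Y'\in F_{X'}$ with $\ip{Y}{Y'}\ge\ip{X}{X'}$. Since $\|Y\|=\|X\|$ and $\|Y'\|=\|X'\|$, we get $\|Y-Y'\|\le\|X-X'\|$.
\end{proof}

Suppose that $Y\in F_X$ satisfies \eqref{eq_lip}, and let $a\in A$. For $X'\to X$ and a point $Y'\in F_{X'}$ nearest to $Y$, we have
\[
a(X')-a(X)=a(Y')-a(Y)\le\big(\|\nabla a(Y)\|+o(1)\big)\|X'-X\|.
\]
It follows that
\begin{equation}\label{eq_grad}
\|\nabla a(X)\|\le\|\nabla a(Y)\|.
\end{equation}

\begin{proposition}\label{prop_necessary}
The space retained by a sound reduction is saturated and gradient-closed.
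\end{proposition}

\begin{proof}
If $p$ is constant on $F_X$, then $(Ep)(X)=p(X)$. So $p\in\sat(A)$ implies $p=Ep\in A$.

Let $a\in A$ and $b=\Gamma(a,a)$. If $Y_1,Y_2\in\supp\mu_X$, then $\mu_{Y_1}=\mu_{Y_2}=\mu_X$. Lemma~\ref{lem_key} and \eqref{eq_grad}, applied in both directions, give $b(Y_1)=b(Y_2)$. Thus $b$ is constant on $\supp\mu_X$, with value $(Eb)(X)$. The polynomial $Eb\in A$ takes the same value there. Hence $E((b-Eb)^2)=0$, and (S2) gives $b=Eb\in A$. Polarization completes the proof.
\end{proof}

\subsection{Transport along Gradients}\label{sec_transport}

For the converse, fix a graded, gradient-closed subalgebra $\cA\ni\rho$, not necessarily saturated. Level sets now refer to $\cA$. Put $\cA_\C=\cA+\ii\cA$, and let $m$ be the transcendence degree of $\cA$. Choose homogeneous, algebraically independent $a_1=\rho,a_2,\dots,a_m\in\cA$, and set
\[
\pi=(a_1,\dots,a_m),\qquad Q=\det\big(\Gamma(a_j,a_l)\big)_{j,l}\in\cA.
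\]
By the Jacobian criterion, $Q\ne0$. A point $Z\in\C^n$ is \textbf{regular} if $Q(Z)\ne0$. For such a point put
\[
\nu_Z=\operatorname{span}_\C\{\nabla a_1(Z),\dots,\nabla a_m(Z)\},\qquad T_Z=\nu_Z^\perp,
\]
where $\perp$ refers to the bilinear form. This form is nondegenerate on $\nu_Z$, and hence on $T_Z$. Again by the Jacobian criterion, $\nabla b(Z)\in\nu_Z$ for all $b\in\cA_\C$. In particular, $Z\in\nu_Z$.

On the regular set, $\pi$ is a submersion, and every $b\in\cA$ is locally constant on its fibers. Let $F^\C_Z\subseteq\C^n$ be the complex level set of $\cA$ through a regular point $Z$. It consists of regular points, because $Q\in\cA$. So it is a closed complex submanifold with tangent spaces $T_W$, and it is a union of connected components of a fiber of this submersion. Likewise, $F_X$ is a compact manifold of dimension $n-m$ for real regular $X$. We write $T_X^\R$ and $\nu_X^\R$ for its tangent and normal spaces.

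\begin{lemma}\label{lem_compose}
If $b,c\in\cA_\C$, then $b\circ\nabla c\in\cA_\C$. Hence $\nabla c$ maps each complex level set into a complex level set.
\end{lemma}

\begin{proof}
Let $D^kb$ be the $k$-th derivative of $b$, viewed as a symmetric $k$-linear form. We show by induction that $B_k(c)=D^kb[\nabla c,\dots,\nabla c]$ lies in $\cA_\C$ for every $c\in\cA_\C$. We have $B_0(c)=b$. With $c'=\frac12\Gamma(c,c)$, the product rule gives
\[
\Gamma(c,B_k(c))=B_{k+1}(c)+k\,D^kb[\nabla c,\dots,\nabla c,\nabla c'].
\]
The last term is the coefficient of $t$ in $B_k(c+tc')$, so it lies in $\cA_\C$. This completes the induction. If $b$ is homogeneous of degree $k$, then $B_k(c)=k!\,b\circ\nabla c$.
\end{proof}

\begin{lemma}\label{lem_plane}
\begin{enumerate}
\item Let $Z$ be regular, $W\in\nu_Z$ and $\Pi=\operatorname{span}_\C\{Z,W\}$. Then $\Pi\subseteq\nu_{Z'}$ for every regular $Z'\in\Pi$.
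\item Let $c\in\cA$, and let $X\in\R^n$ and $X'=\nabla c(X)$ be regular. Then $\nabla c:F_X\to F_{X'}$ is a diffeomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\Pi\subseteq\nu_Z$. If $Z'$ is a multiple of $Z$, then $\nu_{Z'}=\nu_Z$. Otherwise it suffices to prove $Z\in\nu_{Z'}$. Write $Z'=\nabla c(Z)$ with $c\in\cA_\C$, and let $H$ be the Hessian of $c$ at $Z$. For $v\in T_Z$ we have $\ip{Z}{v}=0$ and
\[
\ip{Z}{Hv}=\ip{\nabla\Gamma(\rho,c)(Z)-\nabla c(Z)}{v}=0.
\]
For small $\varepsilon\ne0$, the matrix $H+\varepsilon$ is invertible and the point $Z'+\varepsilon Z=\nabla(c+\varepsilon\rho)(Z)$ is regular. Lemma~\ref{lem_compose} and a dimension count give $T_{Z'+\varepsilon Z}=(H+\varepsilon)T_Z$. Thus $Z\in\nu_{Z'+\varepsilon Z}$, and we let $\varepsilon\to0$.

2. By part 1, $X=\nabla b(X')$ for some $b\in\cA$. By Lemma~\ref{lem_compose}, the real polynomial
\[
\|\nabla b\circ\nabla c-x\|^2=\Gamma(b,b)\circ\nabla c-2\,\tfrac{d}{dt}\big|_{t=0}\,b\circ\nabla(c+t\rho)+2\rho
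\]
lies in $\cA$. It vanishes at $X$, and hence on $F_X$. So $\nabla b\circ\nabla c$ is the identity on $F_X$. By symmetry, $\nabla c\circ\nabla b$ is the identity on $F_{X'}$.
\end{proof}

For real regular $X$, define a probability measure $\lambda_X$ on $F_X$ as follows. All connected components have the same mass, and on each component $\lambda_X$ is proportional to Riemannian volume. The next lemma is an algebraic form of the focal point argument for basic mean curvature in \cite{AR15}.

\begin{lemma}\label{lem_volume}
In Lemma~\ref{lem_plane}, part 2, the map $\nabla c$ pushes $\lambda_X$ forward to $\lambda_{X'}$.
\end{lemma}

\begin{proof}
Put $b=c-\rho$. For $Y\in F_X$, let $H$ be the Hessian of $b$ at $Y$, and let $(v_j)$ be an orthonormal basis of $T^\R_Y$. Define
\[
J_Y(t)=\det\big(\ip{(1+tH)v_j}{(1+tH)v_l}\big)_{j,l},\qquad \delta(t)=Q(Y+t\nabla b(Y)).
\]
By Lemma~\ref{lem_compose}, the polynomial $\delta$ does not depend on $Y\in F_X$. Also $\delta(0)\ne0$.

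Let $t\in\C$ satisfy $\delta(t)\ne0$, so that $W=Y+t\nabla b(Y)$ is regular. The map $1+tH:T_Y\to T_W$ is injective. For real $t$ this follows from Lemma~\ref{lem_plane}, and for nonreal $t$ it holds because $H$ is real symmetric. So the map is bijective. The bilinear form is nondegenerate on $T_W$, and therefore $J_Y(t)\ne0$.

Thus $J_Y$ has degree at most $2n$ and constant term $1$, and all its roots are roots of $\delta$. There are only finitely many such polynomials. Since $J_Y$ is continuous in $Y$, it is locally constant. The diffeomorphism $\nabla c$ therefore has the locally constant Jacobian $\sqrt{J_Y(1)}$, and the claim follows.
\end{proof}

\subsection{Averaging Preserves Polynomials}

For $p\in\RX$ and real regular $X$, put $\av(p)(X)=\int p\,d\lambda_X$.

\begin{theorem}\label{thm_average}
If $p$ is homogeneous of degree $k$, then $\av(p)$ is the restriction of a homogeneous polynomial of degree $k$, possibly zero. Consequently, $\sat(\cA)$ is retained by a sound reduction with $E=\av$.
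\end{theorem}

\begin{proof}
We extend $\av(p)$ to complex points by evaluating it at the shortest vectors of the complex level sets.

\emph{Step 1: an identity on normal spaces.}
For $\theta\in\C^m$ and real regular $X$, put
\[
\psi_\theta=\sum_j\theta_j\nabla a_j,\qquad I(X,\theta)=\int p\circ\psi_\theta\,d\lambda_X,\qquad\zeta(X,\theta)=\pi(\psi_\theta(X)).
\]
The function $I$ is a homogeneous polynomial of degree $k$ in $\theta$. By Lemma~\ref{lem_volume},
\begin{equation}\label{eq_I}
I(X,\theta)=\av(p)(\psi_\theta(X))\qquad\text{if $\theta$ is real and $\psi_\theta(X)$ is regular.}
\end{equation}
At $\theta=e_1=(1,0,\dots,0)$ we have $\psi_\theta(X)=X$ and $\det(\partial\zeta/\partial\theta)=Q(X)\ne0$. Points near $X$ with the same image under $\pi$ lie in the same level set. So \eqref{eq_I} shows that $\av(p)$ is locally a smooth function of $\pi$. This holds for every polynomial, and hence $I$ is smooth.

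By \eqref{eq_I} again, the form $dI\wedge d\zeta_1\wedge\dots\wedge d\zeta_m$ vanishes whenever $\theta$ is real and $\psi_\theta(X)$ is regular. Its coefficients with respect to the $dX_j$ and $d\theta_l$ are polynomials in $\theta$. Therefore
\begin{equation}\label{eq_wedge}
dI\wedge d\zeta_1\wedge\dots\wedge d\zeta_m=0\qquad\text{for all }\theta\in\C^m.
\end{equation}

\emph{Step 2: balanced points.}
Call a regular point $W\in\C^n$ \textbf{balanced} if $\overline W\in\nu_W$. Equivalently, $W$ is a critical point of $\|\cdot\|^2$ on $F^\C_W$. Real regular points are balanced.

Let $W$ be balanced, and let $\Pi^\R$ be the real span of $\operatorname{Re}W$ and $\operatorname{Im}W$. Regular points are dense in $\Pi^\R$, since $Q(W)\ne0$. For any regular $X\in\Pi^\R$, Lemma~\ref{lem_plane} gives $\Pi^\R\subseteq\nu_X$, so $W=\psi_\theta(X)$ for a unique $\theta$. Define
\[
p^\sharp(W)=I(X,\theta).
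\]
By \eqref{eq_I}, $\av(p)$ agrees with a polynomial function on the regular points of $\Pi^\R$, and $p^\sharp(W)$ is the value of that polynomial at $W$. So the definition does not depend on $X$, and $p^\sharp=\av(p)$ at real points.

The function $\|\psi_\theta\|^2=\sum_{j,l}\theta_j\overline{\theta_l}\,\Gamma(a_j,a_l)$ is constant on $F_X$. With $C$ the maximum of $|p|$ on the unit sphere of $\C^n$, it follows that
\begin{equation}\label{eq_bound}
|p^\sharp(W)|\le C\|W\|^k,\qquad p^\sharp(tW)=t^kp^\sharp(W)\quad(t\in\C\setminus\{0\}).
\end{equation}

\emph{Step 3: local structure.}
Let $W_0$ be balanced. We prove three statements.
\begin{enumerate}
\item[(A)] Near $W_0$, the balanced points of $F^\C_{W_0}$ form a manifold of local minima of $\|\cdot\|^2$, with positive definite transverse Hessian.
\item[(B)] There is a holomorphic function $G$ near $\pi(W_0)$ with $p^\sharp(W)=G(\pi(W))$ for all balanced $W\in\C^n$ near $W_0$.
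\item[(C)] The images under $\pi$ of the balanced points in any neighborhood of $W_0$ cover a neighborhood of $\pi(W_0)$.
\end{enumerate}
These statements are unaffected if $W_0$ is multiplied by a scalar of modulus one. So we may assume that $X_0=\operatorname{Re}W_0$ is regular. For $\eta\in\R^m$ put
\[
\kappa(X,\eta)=X+\ii\psi_\eta(X)=\psi_{e_1+\ii\eta}(X).
\]
By Lemma~\ref{lem_plane}, $W_0=\kappa(X_0,\eta_0)$ for some $\eta_0$. By the same lemma, the balanced points near $W_0$ are exactly the points $\kappa(X,\eta)$ with $(X,\eta)$ near $(X_0,\eta_0)$. Let $H$ be the real symmetric Jacobian matrix of $\psi_{\eta_0}$ at $X_0$. Then $1+\ii H$ is invertible, and Lemma~\ref{lem_compose} gives
\[
T_{W_0}=(1+\ii H)T_{X_0}=T'\oplus\ii T',\qquad T'=(1+\ii H)T^\R_{X_0}.
\]

For (A), let $h$ be the quadratic term of $\|\cdot\|^2$ at $W_0$ in a holomorphic chart of $F^\C_{W_0}$. It is the sum of $\|v\|^2$ and the real part of a complex quadratic form. Hence $h(v)+h(\ii v)=2\|v\|^2$. The manifold $\kappa(F_{X_0},\eta_0)\subseteq F^\C_{W_0}$ consists of critical points and has tangent space $T'$. So $T'$ lies in the kernel of $h$, and $h$ is positive definite on $\ii T'$. This proves (A).

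For (B), let $v\in T_{X_0}$ satisfy $(1+\ii H)v\in\nu_{X_0}$. Pairing with $\overline v\in T_{X_0}$ and taking real parts gives $v=0$. Thus $\nu_{X_0}\cap T_{W_0}=0$, which means that $\partial\zeta/\partial\theta$ is invertible at $(X_0,e_1+\ii\eta_0)$. We may therefore use $(X,\zeta)$ as local coordinates in place of $(X,\theta)$. In these coordinates $I$ is holomorphic in $\zeta$, and by \eqref{eq_wedge} it is independent of $X$. This proves (B).

For (C), it suffices to show that $\pi\circ\kappa$ is a submersion at $(X_0,\eta_0)$. Equivalently,
\[
(1+\ii H)\R^n+\ii\nu^\R_{X_0}+T_{W_0}=\C^n.
\]
Put $S=(1+H^2)^{-1}$, and multiply the left side by $(1+\ii H)^{-1}=(1-\ii H)S$. The result is $\R^n+\ii(S\nu^\R_{X_0}+T^\R_{X_0})$. Since $S$ is positive definite, $S\nu^\R_{X_0}$ meets $T^\R_{X_0}$ only in $0$. So the result is $\C^n$.

\emph{Step 4: extension to $\C^n$.}
Let $M$ be a connected component of a regular complex level set. The function $\|\cdot\|^2$ is proper on $M$. By (A), each trajectory of its negative gradient flow approaches one component of the critical set, and the basin of each component is open. As $M$ is connected, the critical set is connected, and it is the set of global minimizers. By (B), $p^\sharp$ is constant on this set. Define $\tilde p$ on $M$ to be that constant. This defines $\tilde p$ at all regular points of $\C^n$.

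Let $Z_0\in M$, and let $W_0\in M$ be balanced. For $Z$ near $Z_0$, statement (C) provides a balanced $W$ near $W_0$ with $\pi(W)=\pi(Z)$. The map $\pi$ is a submersion along a path from $Z_0$ to $W_0$ in $M$, so this path can be moved into nearby fibers. Hence $Z$ and $W$ lie in the same component of a level set, and $\tilde p(Z)=G(\pi(Z))$. Thus $\tilde p$ is holomorphic on $\{Q\ne0\}$.

Since balanced points are minimizers, \eqref{eq_bound} gives $|\tilde p(Z)|\le C\|Z\|^k$. By Riemann's extension theorem, $\tilde p$ extends to an entire function. It is homogeneous of degree $k$, and so it is a polynomial. It agrees with $\av(p)$ at real regular points.

\emph{Step 5: the reduction.}
We obtain a graded linear map $E=\av:\RX\to\RX$. Each $Ep$ is constant on regular level sets, and $Ep=p$ for $p\in\sat(\cA)$. So $E$ is a projection onto $\sat(\cA)$. It satisfies Lemma~\ref{lem_measure}(c) at regular points, and hence everywhere. Finally, $X\in\supp\lambda_X$, so $E(q^2)=0$ implies $q=0$.
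\end{proof}

\subsection{The Classification and the Smallest Reduction}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Proposition~\ref{prop_necessary} shows that (i) implies (ii). Theorem~\ref{thm_average} with $\cA=A$ shows the converse.

Assume (ii), and take the reduction of Theorem~\ref{thm_average}. For regular $X$, the measure $\mu_X=\lambda_X$ has support $F_X$. Fix $X'$ and put $d=\dist(\cdot,F_{X'})$. Lemma~\ref{lem_key}, applied to the point of $F_{X'}$ nearest to $X$, gives $d(Y)\le d(X)$ for all $Y\in F_X$. By symmetry, $d$ is constant on regular level sets. So $d(X)=\int d(W)\,d\mu_X(W)$ for regular $X$, and by weak continuity for all $X$. The right side depends only on $F_X$. This proves (iii).

Assume (iii). Then \eqref{eq_lip} holds for all $Y\in F_X$. By \eqref{eq_grad}, each $\Gamma(a,a)$ with $a\in A$ is constant on level sets, so it lies in $A$. Now let $p\in\sat(A)$ and $Y\in F_X$. Choose $X_j\to X$ such that $p$ is constant on each $F_{X_j}$. By \eqref{eq_lip} there are $Y_j\in F_{X_j}$ with $Y_j\to Y$. Hence $p(Y)=p(X)$, and $p\in A$. This proves (ii).
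\end{proof}

\begin{corollary}[Smallest Reduction]\label{cor_smallest}
Given \eqref{pop}, let $\cA$ be generated from $1$, $\rho$ and the homogeneous components of the data by linear combinations, products and $\Gamma$. Let $m$ be its transcendence degree.
\begin{enumerate}
\item The space $A_{\min}=\sat(\cA)$ is retained by a sound reduction. It is contained in $A$ for every sound reduction $(A,N)$ with the data in $A$.
\item The number of retained pseudomoments is $\dim(A_{\min}\cap\RX_{2r})=\Theta(r^m)$.
\item To compute $m$, start with a maximal algebraically independent list $a_1,a_2,\dots$ among the generators. Append some $\Gamma(a_j,a_l)$ as long as this raises the generic Jacobian rank. After fewer than $n$ additions the process stops, and the list has length $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The first claim is Theorem~\ref{thm_average}. By Proposition~\ref{prop_necessary}, any such $A$ contains $\cA$, and so $A=\sat(A)\supseteq\sat(\cA)$.

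2. The elements of $A_{\min}$ are locally functions of $\pi$, so its transcendence degree is $m$. Since $E$ is a graded $A_{\min}$-linear projection, Hilbert's argument for invariant rings shows that $A_{\min}$ is finitely generated. The estimate follows.

3. Suppose that all $\Gamma(a_j,a_l)$ are algebraic over the list. If $b$ is algebraic over the list, then differentiating its minimal equation writes $\nabla b$ as a combination of the $\nabla a_j$ with coefficients algebraic over the list. So the polynomials algebraic over the list form a gradient-closed algebra. This algebra contains $\cA$.
\end{proof}

In particular, $A_{\min}\subseteq\RX^\cG$ for every closed group $\cG\subseteq\mathrm{O}(n)$ that fixes the data, finite or not.

\section{Finite Groups and Term Sparsity}\label{sec_finite}

\subsection{Reductions of Full Dimension}

In full dimension the complement $N$ is determined as well.

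\begin{theorem}\label{thm_finite}
Suppose that a sound reduction retains $n$ algebraically independent polynomials. Then the group
\[
\cH=\{\sigma\in\mathrm{O}(n)\mid a\circ\sigma=a\text{ for all }a\in A\}
\]
is finite, $A=\RX^\cH$ and $E=\cR^\cH$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_necessary}, Section~\ref{sec_transport} applies with $\cA=A$ and $m=n$. Let $X$ be real and regular, and let $Y\in F_X$. The bases $(\nabla a_j(X))$ and $(\nabla a_j(Y))$ of $\R^n$ have the same Gram matrix. So an orthogonal map $\sigma$ takes the first to the second, and $\sigma X=Y$ because $a_1=\rho$. By Lemma~\ref{lem_compose}, $a(\psi_\theta(Y))=a(\psi_\theta(X))$ for all $a\in A$ and all $\theta$. Thus $\sigma\in\cH$.

An element of $\cH$ that fixes $X$ fixes each $\nabla a_j(X)$, and so is the identity. Hence $\cH$ acts simply transitively on the finite set $F_X$, and $\cH$ is finite.

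It remains to show that $\mu_X$ is uniform. Choose a linear form $l$ with $l\circ\sigma\ne l$ for all $\sigma\in\cH\setminus\{1\}$, and put
\[
D(X)=\prod_{\sigma\ne1}\big(l(X)-l(\sigma X)\big),\qquad P(X)=\int\prod_{\sigma\ne1}\big(l(W)-l(\sigma X)\big)\,d\mu_X(W).
\]
Both are homogeneous polynomials of degree $|\cH|-1$, because $E$ is graded. For regular $X$ we have $P(X)=\mu_X(\{X\})D(X)$. So $|P|\le|D|$ on $\R^n$. Dividing out the real linear factors of $D$ one at a time shows that $P/D$ is constant. Since $\mu_{\sigma X}=\mu_X$, all points of $F_X$ have the same mass. Hence $E=\cR^\cH$.
\end{proof}

\subsection{The Limit of Term Sparsity in a Symmetry-Adapted Basis}

Let $\cG\subseteq\mathrm{GL}_n(\R)$ be a finite group that fixes the data, and write $\cR=\cR^\cG$. Let $\cS^{(1)},\dots,\cS^{(h)}$ be real homogeneous symmetry-adapted bases as in \cite[Section~2]{KMMW25}. Here $\cS^{(1)}\ni1$ is a basis of $\RX^\cG$. The only other property we use is the standard one \cite{GP04,RTAL13}:
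\begin{equation}\label{eq_sab}
\text{each $\cR(p^2)$ is a finite sum of terms $\cR(q^2)$, each $q$ in the span of one $\cS^{(i)}$.}
\end{equation}
The \textbf{support} of an invariant is the set of elements of $\cS^{(1)}$ that occur in its expansion.

We recall the iteration of \cite[Definition~3.3]{KMMW25} with maximal chordal extensions. The set $\cB_{r,0}$ is the union of the supports of the data and of the $\cR(u^2)$ for all basis elements $u$ of degree at most $r$. Given $\cB_{r,s-1}$, form a graph for each $i$ and each $0\le k\le\ell$. Its vertices are the $u\in\cS^{(i)}$ of degree at most $r-d_k$. Two vertices $u,v$ are joined if the support of $g_k\cR(uv)$ meets $\cB_{r,s-1}$. To obtain $\cB_{r,s}$, add the supports of the $g_k\cR(uv)$ for all $u,v$ in a common connected component. Thus supports are collected over whole blocks, as in \cite{WML21} and in the proof of \cite[Theorem~3.5]{KMMW25}.

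The sets $\cB_{r,s}$ increase with $r$ and $s$. Their union $\cB$ is the \textbf{limit support}. In any fixed degree it equals the stabilized support at all large orders.

\begin{theorem}\label{thm_tssos}
For every finite group $\cG$ and every symmetry-adapted basis, there is a finite group $\cH\supseteq\cG$ that fixes the data and satisfies
\[
\operatorname{span}\cB=\RX^\cH.
\]
Each element of $\cH$ maps each $w\in\cS^{(1)}$ to $\pm w$. The subgroup $\cG$ is normal, and $\cH/\cG\cong(\mathbb{Z}/2)^e$ for some $e\ge0$.
\end{theorem}

\begin{proof}
Put $A=\operatorname{span}\cB$ and $N=\ker\cR\oplus\operatorname{span}(\cS^{(1)}\setminus\cB)$. Consider the sum of the $\cR(u^2)$ over the basis elements $u$ of degree one. It lies in $A$. It is positive definite, because by \eqref{eq_sab} each of its real zeros is a zero of $\cR(\rho)$. After a linear change of variables it equals $\rho$, so $(A,N)$ is a reduction.

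Join $u,v\in\cS^{(i)}$ if the support of $\cR(uv)$ meets $\cB$. Any path in this graph is present at some finite stage $(r,s)$. So $\cR(uv)\in A$ if $u,v$ lie in the same component, and $\cR(uv)\in N$ otherwise. If $q=\sum_tq_t\in\operatorname{span}\cS^{(i)}$ is split along the components, then
\[
E(q^2)=\sum_t\cR(q_t^2).
\]
By \eqref{eq_sab}, $E(p^2)$ is a nonzero sum of squares for every $p\ne0$.

In $\cS^{(1)}$ the component of $1$ is $\cB$, since $\cR(1\cdot w)=w$. Hence $A\cdot A\subseteq A$ and $A\cdot N\subseteq N$. By Lemma~\ref{lem_measure}, the reduction is sound. The algebra $A$ contains $w^2$ for every $w\in\cS^{(1)}$, so it has transcendence degree $n$. Theorem~\ref{thm_finite} gives $A=\RX^\cH$ with $\cG\subseteq\cH$.

For $\sigma\in\cH$ and $w\in\cS^{(1)}$ we have $(w\circ\sigma)^2=w^2$, so $w\circ\sigma=\pm w$. These signs define a homomorphism from $\cH$ to a product of copies of $\{\pm1\}$. If a linear map $\sigma$ fixes all $\cG$-invariants, then $\sigma X\in\cG X$ for all $X$. Since $\R^n$ is not a finite union of proper subspaces, $\sigma\in\cG$. So the kernel is $\cG$.
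\end{proof}

\begin{corollary}\label{cor_perm}
Suppose that $\cG$ permutes the variables and that $\cS^{(1)}$ consists of the orbit sums of monomials. Then $\cH$ is generated by $\cG$ and by sign changes that are constant on the $\cG$-orbits of variables. If $\cG$ is transitive, then $\cH\subseteq\cG\times\{\pm1\}$.
\end{corollary}

\begin{proof}
Let $\sigma\in\cH$ multiply the orbit sum $w_\alpha$ of $x^\alpha$ by $\epsilon(\alpha)$. The support of $w_\alpha w_\beta$ contains $w_{\alpha+\beta}$, so $\epsilon(\alpha+\beta)=\epsilon(\alpha)\epsilon(\beta)$. Hence $\sigma$ acts on $\RX^\cG$ like the sign change $x_j\mapsto\epsilon(e_j)x_j$, which is constant on orbits. As above, the two maps differ by an element of $\cG$.
\end{proof}

The dihedral, product cyclic and symmetric groups in the benchmarks of \cite{KMMW25} are all transitive. With orbit sums, the limit support for these groups therefore omits at most the invariants of odd degree. Any further saving comes from stopping before the limit or from changing the iteration.

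The limit can be far from the smallest reduction. For example, $\sum_jx_j^2x_{j+1}^2$ on the unit ball, with indices modulo $n$, is invariant under the dihedral group and under all $2^n$ sign changes. As the degree grows, the limit support for the dihedral group is asymptotically at least $2^{n-1}$ times larger than a basis of $A_{\min}$.

\section{Reductions without a Group}\label{sec_examples}

\subsection{A Reduction that Beats the Dense Hierarchy}

Identify $\R^{12}$ with $\mathbb{H}^3$, with quaternionic basis $e_1,e_2,e_3$. Let $J_1,J_2,J_3=J_1J_2$ be the left multiplications by the imaginary units. These matrices are orthogonal and skew-symmetric, and they anticommute. For $(x,y)\in\R^{12}\times\R^{12}$ put
\[
\alpha=\|x\|^2,\qquad\beta=\|y\|^2,\qquad\tau_j=\ip{J_jx}{y},\qquad f=\alpha\beta-\tau_1^2-\tau_2^2-\tau_3^2.
\]
These quadrics define one of Radeschi's Clifford foliations \cite{Rad14}. The form $f$ belongs to a family for which Ge and Tang \cite{GT23} decided which members are sums of squares. We include a short proof that $f$ is not one.

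\begin{proposition}\label{prop_example}
The algebra $A=\R[\alpha,\beta,\tau_1,\tau_2,\tau_3]$ is retained by a sound reduction. For the minimization of $f$ on the unit ball of $\R^{24}$,
\[
f^2_N=f^*=0,\qquad\text{whereas}\qquad f^r_{\mathrm{mom}}<0\quad\text{for all }r\ge2.
\]
At order $2$, the reduced program has $21$ pseudomoments and the dense program has $20475$.
\end{proposition}

\begin{proof}
We have $\Gamma(\tau_j,\tau_l)=\delta_{jl}(\alpha+\beta)$ and $\Gamma(\alpha,\tau_j)=\Gamma(\beta,\tau_j)=2\tau_j$. Also $\Gamma(\alpha,\alpha)=4\alpha$, $\Gamma(\beta,\beta)=4\beta$ and $\Gamma(\alpha,\beta)=0$. So $A$ is gradient-closed. The vectors $x,J_1x,J_2x,J_3x$ are orthogonal and of equal length, and Bessel's inequality gives
\begin{equation}\label{eq_bessel}
0\le\ip{x}{y}^2\le f.
\end{equation}

Let $P$ be the subspace given by $x=se_1$ and $y=\sum_jt_jJ_je_1+ue_2$. On $P$,
\[
\alpha=s^2,\qquad\tau_j=st_j,\qquad\beta=\|t\|^2+u^2,\qquad f=s^2u^2.
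\]
So the five generators are algebraically independent, and by \eqref{eq_bessel} the space $P$ meets every level set.

Let $p\in\sat(A)$. By Theorem~\ref{thm_average}, $p$ is constant on all regular level sets. So $p|_P$ is even in $u$ and even in $(s,t)$, and hence is a polynomial in $\alpha^{\pm1},\tau,\beta$. Thus $\alpha^kp\in A$ for large $k$. Exchanging $x$ and $y$ gives $\beta^kp\in A$. As $\alpha$ and $\beta$ are coprime in the polynomial ring $A$, we get $p\in A$. So $A$ is saturated, and Theorem~\ref{thm_main} applies. The two counts are $\binom72$ and $\binom{28}4$.

By \eqref{eq_bessel} and Lemma~\ref{lem_measure}, the quartic form $E(\ip{x}{y}^2)$ lies between $0$ and $s^2u^2$ on $P$. So it equals $cf$ on $P$ for a constant $c$, and hence everywhere. By (S2), $c>0$. Every feasible $L$ that vanishes on $N$ satisfies $L(f)=L(\ip{x}{y}^2)/c\ge0$. With \eqref{eq_sandwich} this gives $f^2_N=f^*=0$.

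Suppose that $f$ is a sum of squares. As $f$ is biquadratic, $f=\sum_l\ip{y}{B_lx}^2$. Since $f(x,J_jx)=0$, each $B=B_l$ satisfies $B^{\mathrm T}=J_jBJ_j^{-1}$, and by transposition $B=J_jB^{\mathrm T}J_j^{-1}$. Using $J_3=J_1J_2$ we get $B^{\mathrm T}=J_1B^{\mathrm T}J_1^{-1}=B$.

Put $v(x)=(\ip{x}{B_lx})_l$. Then $\|v(x)\|^2=f(x,x)=\|x\|^4$. For $j\ne k$, compare the coefficients of $s^2t^2$ in this identity at $x=se_j+te_k$:
\[
2\ip{v(e_j)}{v(e_k)}+4f(e_j,e_k)=2.
\]
As $f(e_j,e_k)=1$, we obtain $\|v(e_1)+v(e_2)+v(e_3)\|^2=3-6<0$, a contradiction.

The cone of sums of squares in $\RX_{2r}$ is closed. So there is a linear form $L$ with $L(1)=1$ and $L(f)<0$ that is positive on all nonzero squares in $\RX_{2r}$. For small $\varepsilon>0$, the form $p\mapsto L(p(\varepsilon x,\varepsilon y))$ is feasible for the unit ball. Its value is $\varepsilon^4L(f)<0$.
\end{proof}

By Example~\ref{ex_group}, no reduction by a group is exact for this problem at any order. The same holds for term sparsity, whose bounds never exceed the dense ones.

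\subsection{A Reduction that Folds the Orbit Space}\label{sec_fold}

Let $x\in\R^{n_1}$ and $y\in\R^{n_2}$ with $n_1\ne n_2$, and put $\alpha=\|x\|^2$ and $\beta=\|y\|^2$. Consider $A=\R[\alpha+\beta,\alpha\beta]$. It is gradient-closed, because $\Gamma(\alpha\beta,\alpha\beta)=4\alpha\beta(\alpha+\beta)$. It is saturated, because an element of $\sat(A)$ is a polynomial in $\alpha,\beta$ that is symmetric in them. So $A$ is retained by a sound reduction.

However, $\Delta(\alpha\beta)=2n_1\beta+2n_2\alpha\notin A$. Thus $A$ is neither an invariant ring nor a Laplacian algebra in the sense of \cite{MR20}. The exchange of $\alpha$ and $\beta$ is a symmetry of the orbit space of $\mathrm{O}(n_1)\times\mathrm{O}(n_2)$ that no linear map of the variables induces.

\section{Concluding Remarks and Open Questions}\label{sec_conclusion}

The hierarchy can be reduced to a graded space exactly when that space is saturated and gradient-closed. In full dimension this leaves only finite groups, so the limit of term sparsity is itself a symmetry reduction. Reductions that come from no group occur only in lower dimension, where they also lower the exponent in the number of pseudomoments.

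The classification concerns graded reductions that apply at all orders and to all problems with data in the retained space. It does not cover eliminations valid at a single order. Nor does it cover methods that weaken the semidefinite constraints, such as correlative sparsity and nonmaximal chordal extensions.

\subsection{Choosing the Complement}

When $m<n$, the complement $N$ need not be unique. For $A=\R[\rho]$, every centrally symmetric probability measure with full support on the unit sphere defines one. If $E$ maps sums of squares to sums of squares, then $f^r_N=f^r_{\mathrm{mom}}$, and Proposition~\ref{prop_example} shows that this property can fail. We do not know which sound reductions have it, or which complement gives the best bound.

\subsection{Computing the Smallest Reduction}

Corollary~\ref{cor_smallest} determines the optimal exponent $m$ by a finite procedure. To assemble the reduced program one also needs $E$ in degrees up to $2r$. An efficient symbolic construction of $E$, and degree bounds for generators of $A_{\min}$, remain open.

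\end{document}
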